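# Global Optimization of Polynomials Using Parabolic Polar Curves: An Exact Certificate and a Sharp Convergence Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $n\ge2$, and let $f\in\mathbb R[X_1,\dots,X_n]$ have even degree $d\ge2$ and a positive coefficient of $X_n^d$. A shear brings every nonconstant polynomial that is bounded below into this form. For $M\in f(\mathbb R^n)$ and $b\in\mathbb R^{n-1}$, let $Q$ be the set of polynomials
$$s+t\,(M-f)+\sum_{i=1}^{n-1}\phi_i\Big(\frac{\partial f}{\partial X_i}+(X_i-b_i)\frac{\partial f}{\partial X_n}\Big)$$
with $s,t$ sums of squares. We prove that, for every $b$, $f$ is nonnegative if and only if $f+\epsilon\in Q$ for all $\epsilon>0$. This corrects a theorem of Guo, Safey El Din and Zhi, which fails for $n\ge3$, and removes its generic change of coordinates. For generic $b$ we prove two stronger statements about nonnegative $f$. First, $f^{2n-1}\in Q$, so one identity certifies nonnegativity whether or not the infimum is attained. Second, $f+\epsilon$ has a certificate of degree $O(\epsilon^{-1/4})$, with a constant depending on $f,M,b$. Examples show that $1/4$ cannot be improved in general and that the odd power must grow linearly with $n$.

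**Keywords:** global optimization, sums of squares, polar curves, multiplier ideals, semidefinite programming, convergence rate

## 1. INTRODUCTION

Let $f\in\mathbb R[X]:=\mathbb R[X_1,\dots,X_n]$, and write $\partial_i=\partial/\partial X_i$. We study certified lower bounds for
$$f^*:=\inf\{f(x)\mid x\in\mathbb R^n\}.$$
Identities involving sums of squares (SOS) provide such bounds, and identities of a given degree can be found by semidefinite programming (SDP).

Nie, Demmel and Sturmfels [17] work modulo the gradient ideal $\langle\nabla f\rangle$. When $f^*$ is attained, their relaxations converge in finitely many steps [15]; see [14] for minima attained on singular varieties. Otherwise the answer can be wrong: the polynomial $(1-xy)^2+y^2$ has infimum $0$, but its only critical value is $1$.

Schweighofer [21] treated unattained infima by enlarging the gradient variety. For $S\subset\mathbb R^n$, let $R_\infty(p,S)$ be the set of finite limits of $p(x_k)$ along sequences in $S$ with $\|x_k\|\to\infty$.

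**THEOREM 1.1** ([21, Theorem 9]). *Let $S=\{p_1\ge0,\dots,p_r\ge0\}\subset\mathbb R^n$. Suppose the polynomial $p$ is bounded and positive on $S$, and $R_\infty(p,S)$ is a finite subset of $(0,\infty)$. Then $p$ lies in the preordering generated by $p_1,\dots,p_r$.*

Hà and Pham [7] applied this to the set defined by $f\le M$ and the $n(n-1)/2$ equations $X_j\partial_if=X_i\partial_jf$, which express tangency to spheres. Guo, Safey El Din and Zhi [6] proposed tangency to parallel hyperplanes, which needs only $n-1$ equations. Their Theorem 3.3 concerns $f$ bounded below, $M\in f(\mathbb R^n)$ and generic $\mathbf A\in\mathrm{GL}_n(\mathbb Q)$. It asserts that $f^{\mathbf A}:=f(\mathbf AX)$ is nonnegative if and only if, for every $\epsilon>0$,
$$f^{\mathbf A}+\epsilon=s+t\,(M-f^{\mathbf A})+\sum_{i<n}\phi_i\,\partial_if^{\mathbf A}\qquad(s,t\text{ SOS}).\tag{1}$$

This assertion is false for $n\ge3$, because (1) does not imply nonnegativity (Section 4). Its proof relies on the claim in [19] that one generic polar curve detects the asymptotic critical values. Jelonek and Tibăr [9] refuted that claim over $\mathbb C$ and replaced the curve by a complex "super-polar" curve. The later method of Greuet, Guo, Safey El Din and Zhi [4] uses a family of sliced polar varieties in generic coordinates, with one identity for each.

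The results of [4, 7, 21] characterize nonnegativity by infinitely many identities, indexed by $\epsilon$, and we know of no convergence rate for their relaxations. Bender, Kozhasov, Tsigaridas and Zhu [1] obtain unconditional certificates for integer polynomials by a different route, in which $f$ is first transformed and perturbed.

In this paper we use tangency to paraboloids. Throughout, except in Section 4, we assume

> **(N)** $n\ge2$, the degree $d\ge2$ of $f$ is even, and the coefficient of $X_n^d$ is positive.

Fix $M\in f(\mathbb R^n)$ and $b\in\mathbb R^{n-1}$, and put
$$g_i:=\partial_if+(X_i-b_i)\,\partial_nf\qquad(1\le i\le n-1).$$
Let $Q$ be the set of polynomials $s+t(M-f)+\sum_{i<n}\phi_ig_i$ with $s,t$ SOS and $\phi_i\in\mathbb R[X]$. Let $Q_k$ be the subset in which $s,t,\phi_i$ have degree at most $2k$.

**THEOREM 1.2.** *Assume (N). For every $b$, the following are equivalent:*

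(i) *$f\ge0$ on $\mathbb R^n$;*

(ii) *$f\ge0$ on $\{x\in\mathbb R^n\mid f(x)\le M,\ g_1(x)=\dots=g_{n-1}(x)=0\}$;*

(iii) *$f+\epsilon\in Q$ for every $\epsilon>0$.*

*There is a Zariski-closed set $\mathscr B\subsetneq\mathbb R^{n-1}$, depending only on $\nabla f$, such that for $b\notin\mathscr B$ they are also equivalent to each of the following:*

(iv) *$f^{2n-1}\in Q$;*

(v) *there is $C=C(f,M,b)$ such that $f+\epsilon\in Q_k$ whenever $0<\epsilon\le1$ and $k\ge C\epsilon^{-1/4}$.*

*Conditions (iv) and (v) imply (i) for every $b$.*

Thus an unlucky $b$ never produces a false certificate. The exponent in (iv) is independent of the degree and the singularities of $f$. By contrast, some nonnegative polynomials have no odd power that is SOS [3].

Section 2 collects the results we quote, and Section 3 proves Theorem 1.2. Section 4 gives counterexamples to the theorem of [6]. Section 5 shows that the rate in (v) is optimal already for $n=4$, and that the exponent in (iv) has the optimal order in $n$. Section 6 concludes.

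## 2. PRELIMINARIES AND NOTATIONS

Write $X'=(X_1,\dots,X_{n-1})$ and
$$\rho:=X_n-\tfrac12\|X'-b\|^2,\qquad\lambda:=\partial_nf,\qquad J:=\langle g_1,\dots,g_{n-1}\rangle,\qquad R:=\mathbb R[X]/J.$$
Then
$$\nabla f\equiv\lambda\nabla\rho\pmod J.\tag{2}$$
Let $W$ be the real zero set of $J$, and let $W_M:=W\cap\{f\le M\}$. Since $\partial_n\rho=1$, the set $W$ is exactly the critical locus of $(f,\rho):\mathbb R^n\to\mathbb R^2$.

The cone $Q$ is closed under sums and products, and its elements are nonnegative on $W_M$. As $J\subset Q$, we also view $Q$ as a subset of $R$. Let $Z\subset\mathbb C^n$ be the zero set of $\nabla f$. The set $f(Z)$ of critical values is finite and stable under conjugation.

**REMARK 2.1.** Let $f$ be nonconstant, with leading form $f_d$. Choose $a\in\{0,\dots,d\}^{n-1}$ with $f_d(a,1)\ne0$. After the shear $X'\mapsto X'+aX_n$, either (N) holds or $f^*=-\infty$. So (N) loses no generality for $n\ge2$.

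**REMARK 2.2.** For the automorphism $\Phi(X)=(X',X_n+\frac12\|X'-b\|^2)$ we have $\partial_i(f\circ\Phi)=g_i\circ\Phi$ for $i<n$. Our certificates therefore have exactly the shape (1), with a quadratic change of coordinates in place of $\mathbf A$.

**THEOREM 2.3** (Scheiderer [20, Corollary 3.17]). *Let $Y$ be an affine variety over $\mathbb R$. Let $\mathcal P\subset\mathcal O(Y)$ be a finitely generated preordering whose nonnegativity set $K\subset Y(\mathbb R)$ is compact. Let $u\in\mathcal O(Y)$ be nonnegative on $K$, with finitely many zeros in $K$. If at each of these zeros $u$ lies in the preordering generated by $\mathcal P$ in the completed local ring, then $u\in\mathcal P$.*

**THEOREM 2.4** (Local vanishing, [13, §9.4]). *Let $\mu:\mathcal X\to\mathbb A^n$ be a projective log resolution of a nonzero ideal $\mathfrak a$, with $\mathfrak a\mathcal O_{\mathcal X}=\mathcal O(-F)$ and relative canonical divisor $K_\mu$. Then $H^i(\mathcal X,\mathcal O(K_\mu-jF))=0$ for all integers $i>0$ and $j\ge0$.*

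We use this over $\mathbb R$, where it follows from the complex case by base change. The ideals $\mathcal J_j:=H^0(\mathcal X,\mathcal O(K_\mu-jF))\subset\mathbb R[X]$ are the multiplier ideals of the powers of $\mathfrak a$.

The last two results are needed only in Section 5.

**THEOREM 2.5** (Sadullaev [18]). *Let $E,E'$ be compact subsets of an irreducible algebraic curve in $\mathbb C^n$, with $E$ a nondegenerate analytic arc. There is $C$ such that $\max_{E'}|p|\le C^{\deg p}\max_E|p|$ for all nonzero complex polynomials $p$.*

**THEOREM 2.6** (Grigoriev [5], Laurent [12]; see [11, §§1.1, 2.1]). *For odd $m\ge3$ there is a linear functional $\Lambda$ on the polynomials of degree at most $m-1$ in $u_1,\dots,u_m$ with the following properties. It depends only on the restriction of a polynomial to $\{\pm1\}^m$, it is nonnegative on squares, it vanishes on multiples of $\sum u_i$, and $\Lambda(1)=1$.*

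## 3. MAIN RESULTS

### 3.1 Certificates for every $b$

The argument here adapts that of [7] from spheres to paraboloids.

**LEMMA 3.1.**

(a) *For every $c\in\mathbb R$, we have $\rho(x)\to-\infty$ as $\|x\|\to\infty$ in $\{f\le c\}$.*

(b) *$f(W)=f(\mathbb R^n)$.*

(c) *$R_\infty(f,W_M)$ is finite.*

*Proof.* (a) By (N), there is $\kappa$ such that $f(x)>c$ whenever $|x_n|>\kappa(1+\|x'\|)$. On $\{f\le c\}$, therefore, $\|x\|\to\infty$ forces $\|x'\|\to\infty$, and $\rho(x)\le\kappa(1+\|x'\|)-\frac12\|x'-b\|^2$.

(b) Let $c\in f(\mathbb R^n)$. By (a), $\rho$ attains its maximum on $\{f\le c\}$ at some point $x$. Since $\nabla\rho(x)\neq0$, we have $f(x)=c$. By the Lagrange multiplier rule, $\nabla f(x)$ and $\nabla\rho(x)$ are linearly dependent. So $x\in W$.

(c) By the semialgebraic Sard theorem, $(f,\rho)(W)$ has dimension at most one. Hence $P(f,\rho)=0$ on $W$ for some nonzero $P\in\mathbb R[T,U]$. By (a), every element of $R_\infty(f,W_M)$ is a root of the leading coefficient of $P$ with respect to $U$. ∎

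**LEMMA 3.2.** *If $f\ge0$ and $u\in\mathbb R[T]$ is positive on $[0,M]$, then $u(f)\in Q$.*

*Proof.* On $W_M$, the polynomial $u(f)$ lies between two positive constants. Since $f$ is bounded there, $R_\infty(u(f),W_M)=u(R_\infty(f,W_M))$, which is finite. Apply Theorem 1.1 to the generators $M-f$ and $\pm g_i$, whose preordering is contained in $Q$. ∎

**THEOREM 3.3.** *For every $b$, conditions (i), (ii) and (iii) of Theorem 1.2 are equivalent, and each of (iv), (v) implies them.*

*Proof.* Lemma 3.2 gives (i)⇒(iii). Each of (iii), (iv), (v) implies (ii) by evaluation on $W_M$. If $f$ takes a negative value $c$, then by Lemma 3.1(b) it takes the value $\min(c,M)<0$ on $W_M$. So (ii)⇒(i). ∎

### 3.2 An exact certificate

The ring $R$ may be nonreduced and of large dimension. The next lemma identifies an ideal of $R$ with an ideal of a smooth curve. Its proof uses the Skoda complex, as in the proof of the Briançon–Skoda theorem in [13, §9.6].

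**LEMMA 3.4.** *There is a Zariski-closed $\mathscr B\subsetneq\mathbb R^{n-1}$, depending only on $\nabla f$, with the following property. For $b\notin\mathscr B$ there are a smooth affine curve $\Gamma$ over $\mathbb R$, possibly disconnected, a finite homomorphism $\pi:R\to\mathcal O(\Gamma)$, and an ideal $\mathfrak c\subset R$ such that:*

(a) *the zero set $S$ of $\pi(\lambda)$ is finite and is the preimage of $Z$ in $\Gamma$;*

(b) *$\pi$ maps $\mathfrak c$ bijectively onto an ideal of $\mathcal O(\Gamma)$;*

(c) *$\mathfrak c$ contains the image of $\langle\nabla f\rangle^{n-1}$, and it contains $h(f)^{n-1}$ for every $h\in\mathbb R[T]$ vanishing on $f(Z)$.*

*Proof.* Let $\mu:\mathcal X\to\mathbb A^n$ be a projective log resolution of $\mathfrak a=\langle\nabla f\rangle$, defined over $\mathbb R$, that is an isomorphism away from $Z$. We use the notation of Theorem 2.4. The polynomials $\partial_if+X_i\lambda$ for $i<n$, together with $\lambda$, generate $\mathfrak a$. They therefore define a morphism $\gamma:\mathcal X\to\mathbb P^{n-1}$. Its fibre $\Gamma$ over $[b:1]$ is the zero scheme of $g_1,\dots,g_{n-1}$, regarded as sections of $\mathcal O(-F)$.

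(a) By generic smoothness, and since $\dim F\le n-1$, there is a proper closed set $\mathscr B$ outside which $\Gamma$ is smooth of pure dimension one and meets $\operatorname{supp}F$ in a finite set $S$. Then $\mu|_\Gamma$ is proper with finite fibres, hence finite. So $\Gamma$ is affine, and pullback defines $\pi$. Along $\Gamma$, the section $\lambda$ generates $\mathcal O(-F)$, so the function $\lambda$ vanishes exactly on $S$.

(b) Since $\Gamma$ has codimension $n-1$ in the smooth variety $\mathcal X$, the Koszul complex of the sections $g_i$ resolves $\mathcal O_\Gamma$. Tensor it with $\mathcal L:=\mathcal O(K_\mu-(n-1)F)$ to obtain the exact sequence
$$0\to\mathcal O(K_\mu)\to\cdots\to\mathcal O(K_\mu-(n-2)F)^{\oplus(n-1)}\xrightarrow{(g_i)}\mathcal L\to\mathcal L|_\Gamma\to0.$$
Every term before $\mathcal L|_\Gamma$ is a direct sum of sheaves $\mathcal O(K_\mu-jF)$ with $0\le j\le n-1$. These are acyclic by Theorem 2.4, so the sequence of global sections is exact:
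$$\mathcal J_{n-2}^{\oplus(n-1)}\xrightarrow{(g_i)}\mathcal J_{n-1}\longrightarrow H^0(\Gamma,\mathcal L|_\Gamma)\longrightarrow0.$$
No component of $\Gamma$ lies in $\operatorname{supp}F\supset\operatorname{supp}K_\mu$. Hence $H^0(\Gamma,\mathcal L|_\Gamma)$ is a fractional ideal of $\mathcal O(\Gamma)$, and the map onto it is restriction of functions. Its elements are thus restrictions of polynomials, so it is an ideal of $\mathcal O(\Gamma)$. The kernel of the restriction is $\sum g_i\mathcal J_{n-2}\subset J$. Therefore the image $\mathfrak c$ of $\mathcal J_{n-1}$ in $R$ satisfies (b).

(c) Since $K_\mu$ is effective, any product of $n-1$ sections of $\mathcal O(-F)$ lies in $\mathcal J_{n-1}$. Elements of $\mathfrak a$ are such sections, and it remains to show that $h(f)$ is one. Let $D$ be a component of $F$ over $\mathbb C$, of multiplicity $e$. On $D$, the function $f\circ\mu$ is a constant $c\in f(Z)$. Let $x(\tau)$ be the image of a holomorphic arc crossing $D$ transversally at a general point. Every $\partial_if(x(\tau))$ has order at least $e$. By the chain rule, $f(x(\tau))-c$ has order at least $e+1$. Hence $\operatorname{ord}_Dh(f)\ge e$. ∎

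In the rest of Sections 3.2 and 3.3, assume $b\notin\mathscr B$ and $f\ge0$. We also write $f$ for $\pi(f)$, and similarly for other polynomials. Let $\mathcal P$ be the preordering of $\mathcal O(\Gamma)$ generated by $M-f$.

**LEMMA 3.5.** *The curve $\Gamma$ is dense and open in a smooth affine curve $Y$ such that $f\in\mathcal O(Y)$ and $K:=\{\xi\in Y(\mathbb R)\mid f(\xi)\le M\}$ is compact. Every $u\in\mathcal O(Y)$ that is nonnegative on a neighbourhood of $K$ in $Y(\mathbb R)$ belongs to $\mathcal P$. In particular, $f\in\mathcal P$.*

*Proof.* Let $\overline\Gamma$ be the smooth projective completion of $\Gamma$. Let $K$ be the closure in $\overline\Gamma(\mathbb R)$ of $K_0:=\Gamma(\mathbb R)\cap\{f\le M\}$, and put $Y:=\Gamma\cup K$. Since $0\le f\le M$ on $K_0$, the function $f$ is regular on $Y$, and $K=Y(\mathbb R)\cap\{f\le M\}$.

To see that $Y$ is affine, suppose it contains a whole component $D$ of $\overline\Gamma$. Then $f$ is constant on $D$. By (2) and Lemma 3.4(a), so is $\rho$. By Lemma 3.1(a), the image of $K_0\cap D$ in $\mathbb R^n$ is bounded. Since $\pi$ is finite, $K_0\cap D$ is compact. So no point of $D$ was added to $\Gamma$, and $D\subset\Gamma$. This is impossible because $\Gamma$ is affine.

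For the claim about $u$, we may treat the components of $Y$ separately and ignore those on which $u=0$. On the others, $u$ has finitely many zeros. At a zero in $K$, it has even order and positive leading coefficient, so it is a square in the completed local ring. Theorem 2.3 applies. Finally, $f\ge0$ on $Y(\mathbb R)$ because $\Gamma(\mathbb R)$ is dense in it. ∎

For $c\in\mathfrak c$ and $u\in\mathcal O(\Gamma)$, let $c*u$ be the unique element of $\mathfrak c$ with image $\pi(c)u$. For $U\in R$ we have $c*\pi(U)=cU$. If $\theta=\sum u_j^2+(M-f)\sum\tilde u_j^2\in\mathcal P$, then
$$c^2*\theta=\sum(c*u_j)^2+(M-f)\sum(c*\tilde u_j)^2\in Q,\tag{3}$$
because both sides lie in $\mathfrak c$ and have the same image.

Put
$$H(T):=\prod_{c\in f(Z)\setminus\{0\}}(T-c)^{n-1}\in\mathbb R[T].$$
The following is a special case of a lemma of Kuhlmann, Marshall and Schwartz [10].

**LEMMA 3.6.** *There are $\alpha,\beta\in\mathbb R[T]$, positive on $[0,M]$, with $\alpha T+\beta H^2=1$.*

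*Proof.* Since $H(0)\ne0$, we can solve $\alpha_0T+\beta_0H^2=1$. For any $\chi$, another solution is $\alpha=\alpha_0+\chi H^2$, $\beta=\beta_0-\chi T$. The continuous function $\chi=(\beta_0-\alpha_0)/(T+H^2)$ gives $\alpha=\beta=1/(T+H^2)>0$ on $[0,M]$. Approximate it uniformly by a polynomial. ∎

**THEOREM 3.7.** *If $b\notin\mathscr B$ and $f\ge0$, then $f^{2n-1}\in Q$.*

*Proof.* By Lemma 3.4(c), $c:=f^{n-1}H(f)$ lies in $\mathfrak c$. Since $f\in\mathcal P$, formula (3) gives $c^2f\in Q$. By Lemma 3.2, $\alpha(f),\beta(f)\in Q$. Hence
$$f^{2n-1}=\alpha(f)\,f^{2n}+\beta(f)\,c^2f\in Q.\qquad∎$$

### 3.3 The degree of the certificates

Henrion and Safey El Din [8] use Chebyshev polynomials to turn odd-power certificates into the rate $O(k^{-2})$ for compact univariate problems. We use the same kernel. To reach $k^{-4}$, we first subtract a sum of squares, and then evaluate the kernel at an auxiliary function on $Y$. The last step is a variant of a device of Nie [16].

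**THEOREM 3.8.** *If $b\notin\mathscr B$ and $f\ge0$, then condition (v) of Theorem 1.2 holds.*

*Proof.* The degree of an element of $R$ means the least degree of a representative. Call a sequence in $R$, indexed by $k\ge1$, *admissible* if its terms have the form $s+t(M-f)$, where $s,t$ are sums of squares of elements of degree $O(k)$. Admissible sequences are closed under sums, products, and multiplication by positive scalars depending on $k$. Fixed elements of $Q$ are admissible.

If polynomials of degree $O(k)$ have admissible images in $R$, they lie in $Q_{O(k)}$. Indeed, division by a Gröbner basis of $J$ for a graded order gives multipliers $\phi_i$ of degree $O(k)$.

*Step 1: reduction.* Put $f_0:=H(f)^2f$. This polynomial is nonnegative, vanishes on $Z$, and lies in $\mathcal P$. Choose $B_0>\max_{[0,M]}\beta$. For $\delta>0$,
$$f+2B_0\delta=\alpha(f)f^2+\beta(f)(f_0+2\delta)+2\delta\,(B_0-\beta(f)).$$
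By Lemma 3.2, it suffices to show that $f_0+2\delta$ is admissible for some positive $\delta=O(k^{-4})$.

*Step 2: removing the quadratic part.* Let $p\in\mathbb R^n$ be the image of a real point of $S$. Then $f_0(p)=0$. The splitting lemma gives analytic coordinates $y$ centred at $p$ with
$$f_0=y_1^2+\dots+y_r^2+e(y_{r+1},\dots,y_n),$$
where $e$ has order at least three. Since $e\ge0$, its order is at least four.

As $f_0$ is a polynomial in $f$, each $y_j=\frac12\partial f_0/\partial y_j$ with $j\le r$ is a combination of the $\partial_if$ with analytic coefficients. For $j>r$, take the zero combination. Interpolate the 2-jets of these coefficients at the finitely many points $p$ by polynomials. We obtain $\ell_1,\dots,\ell_n\in\langle\nabla f\rangle$ such that $f_0-\sum\ell_j^2=O(\|x-p\|^4)$ at every such $p$.

Let $I\subset\mathcal O(Y)$ be the ideal of $S$. The ideal $\pi(\mathfrak c)$ contains $\lambda^{n-1}$, so it contains $I^L$ for some $L\ge4$. By the Chinese remainder theorem, there is $\psi\in\mathcal O(Y)$ with $\psi\equiv1\bmod I^L$ that vanishes on $Y\setminus\Gamma$ to such high order that all $\psi\ell_j$ are regular on $Y$. Since $\psi-1\in\pi(\mathfrak c)$, the function $\psi$ is the restriction of a polynomial, which we also call $\psi$. Put
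$$\sigma:=\sum(\psi\ell_j)^2,\qquad f_1:=f_0-\sigma.$$
Then $f_1$ is regular on $Y$ and has order at least four at each real point of $S$. As a polynomial, $f_1$ vanishes on $Z$. By the Nullstellensatz and Lemma 3.4(c), $f_1^\nu\in\mathfrak c$ for some $\nu\ge1$.

*Step 3: an auxiliary function.* Let $v\in I$ be the sum of the squares of a finite set of generators of $I$, scaled so that $v<1$ on $K$. Its real zeros are the real points of $S$, and each has order exactly two. So $f_1/v^2$ is regular at every real point of $Y$, and $|f_1/v^2|<B$ on $K$ for some $B>0$. By Lemma 3.5,
$$v,\qquad1-v,\qquad B^2v^4-f_1^2\qquad\text{belong to }\mathcal P.$$
Let $V\in\mathfrak c$ have image $v^L$. For fixed $c\in\mathfrak c$, the identities $c*v^{qL+j}=(c*v^j)V^q$ with $0\le j<L$ show that $c*r(v)$ has degree $O(k)$ whenever $r\in\mathbb R[T]$ has degree $O(k)$.

> **Claim.** Fix $c\in\mathfrak c$ and $\theta\in\mathcal P$. If $r_k\in\mathbb R[T]$ has degree $O(k)$ and is nonnegative on $[0,1]$, then $c^2*(\theta\,r_k(v))$ is admissible.

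By the Markov–Lukács theorem, $r_k=s_0+s_1T(1-T)$ with SOS polynomials $s_0,s_1$ of degree $O(k)$. Fix representations of $\theta$ and $\theta v(1-v)$ in $\mathcal P$, and apply (3). Each element that gets squared has the form $(c*u)*r(v)$, with $u$ in a fixed finite set and $\deg r=O(k)$. This proves the claim.

*Step 4: the kernel.* Define the polynomial $\Phi_k$, of degree $k-1$, by
$$\Phi_k(\sin^2\vartheta)=\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}.$$
Then $\Phi_k(0)=1$, and on $[0,1]$ we have $0\le\Phi_k\le1$ and $T\Phi_k\le k^{-2}$. Put $a_k:=1-(1-\Phi_k)^{2L}$. Then $T^{2L}$ divides $1-a_k$, and
$$0\le a_k\le1,\qquad Ta_k\le2Lk^{-2}\qquad\text{on }[0,1].\tag{4}$$
Let $z$ be the element of $1+\mathfrak c$ with image $a_k(v)$. By Step 3 it has degree $O(k)$. With $w:=f_1z^2$, we have
$$f_0=f_0(1-z^2)+\sigma z^2+w.\tag{5}$$
The first term equals $V^2*(f_0\,r_k(v))$ with $r_k=(1-a_k^2)/T^{2L}$, so it is admissible by the claim. The second is a sum of squares of degree $O(k)$.

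For the third, put $\delta:=4L^2Bk^{-4}$. In $\mathcal O(\Gamma)$,
$$\delta^2-\pi(w)^2=\big(\delta^2-B^2v^4a_k(v)^4\big)+\big(B^2v^4-f_1^2\big)a_k(v)^4.$$
By (4), $\delta^2-B^2T^4a_k^4\ge0$ on $[0,1]$. Applying the claim to both summands with $c=f_1^\nu$ shows that $f_1^{2\nu}(\delta^2-w^2)$ is admissible. Multiplying by $z^{4\nu}$, so is $w^{2\nu}(\delta^2-w^2)$.

The polynomial $E(T):=2+T-T^{2\nu}(1-T^2)$ is nonnegative on $[-1,1]$, and it is at least $T^2+T+1$ elsewhere. So it is SOS, and
$$w+2\delta=\delta\,E(w/\delta)+\delta^{-2\nu-1}\,w^{2\nu}(\delta^2-w^2)$$
is admissible. By (5), $f_0+2\delta$ is admissible. ∎

Theorems 3.3, 3.7 and 3.8 together prove Theorem 1.2.

### 3.4 The relaxations

**DEFINITION 3.9.** Put $f_k^*:=\sup\{a\in\mathbb R\mid f-a\in Q_k\}$. This is the value of an SDP.

**THEOREM 3.10.** *Let $f$ satisfy (N) and be bounded below. For every $b$, the sequence $f_k^*$ increases to $f^*$. If $b\notin\mathscr B$, then $f^*-f_k^*=O(k^{-4})$, and for all sufficiently large $k$,*
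$$\{a\in\mathbb R\mid(f-a)^{2n-1}\in Q_k\}=(-\infty,f^*].$$

*Proof.* By Lemma 3.1(b), $\inf_{W_M}f=f^*$. So $a\le f^*$ whenever an odd power of $f-a$ lies in $Q$. Replacing $(f,M)$ by $(f-f^*,M-f^*)$ changes neither $Q_k$ nor $\mathscr B$. Theorem 1.2 then gives the first two assertions, and also $(f-f^*)^{2n-1}\in Q$. For $a\le f^*$, the polynomial $(T-a)^{2n-1}-(T-f^*)^{2n-1}$ is nonnegative on $\mathbb R$, hence SOS of degree at most $2n-2$. Substituting $T=f$ gives the last assertion. ∎

For generic $b$, bisection on $a$ at one sufficiently large order therefore determines $f^*$ to any precision.

## 4. FAILURE OF LINEAR POLAR CURVES

The first example is a real analogue, bounded below, of the example $x+x^2y$ in three variables from [9].

**EXAMPLE 4.1.** Regard $f=(1-xy)^2+y^2-\frac12$ as a polynomial in $n\ge3$ variables, and take $M=f(0)=\frac12$. In the $(x,y)$-plane, its only complex critical point is the origin, which is nondegenerate. Hence $\langle\nabla f\rangle=\langle x,y\rangle$.

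The partial derivatives of $f$ span a two-dimensional space. For generic $\mathbf A$, the first $n-1$ partial derivatives of $f^{\mathbf A}$ therefore generate its whole gradient ideal. Modulo this ideal, $f^{\mathbf A}\equiv\frac12$. So (1) holds with $s=\frac12+\epsilon$ and $t=0$, although $f^*=-\frac12$.

**EXAMPLE 4.2.** The failure does not require unused variables. Put $u=y+xz$ and $f=(1-xu)^2+u^2-\frac12\in\mathbb R[x,y,z]$. Again $f^*=-\frac12$. In the original coordinates, the variety used in (1) is $\{\nabla f\in\mathbb Rw\}$, where $w$ is the last row of $\mathbf A^{-1}$. Suppose $|w_3|<|w_2|$, and consider a real point of this variety.

- If $\partial_yf=0$, then $\nabla f=0$. So $x=u=0$ and $f=\frac12$.
- Otherwise, $\partial_zf=x\,\partial_yf$ gives $x=w_3/w_2$. Minimizing over $u$ gives $f\ge\frac1{1+x^2}-\frac12>0$.

So $f$ is positive on the variety for a nonempty open set of real matrices $\mathbf A$.

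## 5. DEGENERATE MINIMIZERS

We now give lower bounds for conditions (iv) and (v). They hold for all $b$ in a nonempty open set, so they cannot be avoided by enlarging $\mathscr B$.

Put $m=n-1$. Let $p\in\mathbb R[T]$ have even degree $d$, and suppose $p'$ has $d-1$ distinct real roots. Let $\Omega\subset\mathbb R^m$ be the grid of points whose coordinates are roots of $p'$. Given $q\in\mathbb R[u_1,\dots,u_m]$ of degree at most $d$, let $f$ be the form of degree $d$ with
$$f(u,1)=\sum_{i=1}^mp(u_i)+\eta\,q(u).\tag{6}$$
Write $g_i=G_i+X_i\partial_nf$, where $G_i=\partial_if-b_i\partial_nf$ is a form of degree $d-1$. All norms below are Euclidean.

**LEMMA 5.1.** *Fix $r$. There is $C$ such that the following hold for all $(\eta,b)$ near $(0,0)$.*

(a) *Near each $\omega\in\Omega$, the equations $G_i(u,1)=0$ have a unique solution $u_\omega$. It depends continuously on $(\eta,b)$, and $\|u_\omega-\omega\|\le C(|\eta|+\|b\|)$. With $e_\omega:=(u_\omega,1)$, the set $W$ contains an analytic arc $x_\omega(\tau)=\tau e_\omega+\tau^2e'_\omega+\cdots$ that lies on an algebraic curve.*

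(b) *Every form $P$ of degree $l\le r$ can be written as $P^\flat+\sum A_iG_i$, where the $A_i$ are forms of degree $l-d+1$ and $\|P^\flat\|^2\le C\sum_{\omega}P(e_\omega)^2$. If $l<d-1$, then $P^\flat=P$.*

*Proof.* (a) We have $\tau^{1-d}g_i(\tau u,\tau)=G_i(u,1)+\tau u_i\,\partial_nf(u,1)$. At $(\tau,\eta,b)=0$ this equals $p'(u_i)$. Apply the implicit function theorem.

(b) Dehomogenize. Let $U_l$ be the span of the monomials of degree at most $l$ whose exponents are all at most $d-2$. At $(\eta,b)=0$, division by the $p'(u_i)$ shows that the map $(P^\flat,A_i)\mapsto P^\flat+\sum A_iG_i$, with $P^\flat\in U_l$, is surjective. Also, evaluation on $\Omega$ is injective on $U_l$. Both properties persist under small perturbations, with uniform bounds. ∎

Summing over components, (b) holds with the same $C$ for vectors of forms of any length.

In both constructions below, the form (6) at $\eta=0$ is nonnegative and vanishes only on the lines through $(\omega,1)$ with $\omega\in\{\pm1\}^m$. Moreover, $q(\omega)>0$ at those points. By compactness of the sphere, $f$ is positive definite for small $\eta>0$. In particular, (N) holds and $f^*=0$.

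Take $M>0$. To a certificate with $s=\sum s_j^2$ and $t=\sum t_j^2$ we attach the vector
$$P:=\big(s_j,\ \sqrt{M-f}\;t_j\big)_j,$$
which is analytic near the origin. Along the arcs $x_\omega$, the certified polynomial equals $\|P\|^2$. We write $P=P_0+P_1+\cdots$ for its expansion into forms.

The first construction uses the Cayley–Bacharach relation on the vertices of a cube, as in the classical examples of Hilbert and Robinson; see [2].

**THEOREM 5.2.** *Let $n=4$, $p=(T^2-1)^2$ and $q=1+8(1+u_1)(1+u_2)(1+u_3)$. For all sufficiently small $\eta>0$, all $\|b\|\le\eta$ and all $M>0$, the quartic (6) satisfies*
$$\liminf_{k\to\infty}k^4(f^*-f_k^*)>0.$$
*In particular, $f\notin Q$.*

*Proof.* Otherwise, along a sequence of integers $k\to\infty$, we have $f+\epsilon_k\in Q_k$ with $0\le k^4\epsilon_k\to0$. Let $P$ be the attached vector. Fix $\omega\in\Omega$, and put $\varphi(\tau):=P(x_\omega(\tau))$. This function is holomorphic on a closed disc $|\tau|\le\tau_0$ that does not depend on $k$. For real $\tau$,
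$$\|\varphi(\tau)\|^2=f(x_\omega(\tau))+\epsilon_k=O\big((\tau^2+k^{-2})^2\big).$$
Theorem 2.5, applied to the inner products of $(s_j,t_j)_j$ with unit vectors, gives $\|\varphi\|\le e^{O(k)}$ on the disc.

The function $\log\|\varphi(\tau)/(\tau+\mathrm i/k)^2\|$ is subharmonic on the upper half-disc. It is at most $O(1)$ on the diameter and at most $O(k)$ on the semicircle. Near $0$, the harmonic measure of the semicircle is $O(\operatorname{Im}\tau)$. Using also conjugation, we get $\|\varphi(\tau)\|=O(k^{-2})$ for $|\tau|\le1/k$.

By Cauchy's estimates, the real coefficient vectors $c_l$ of $k^2\varphi(\zeta/k)=\sum c_l\zeta^l$ are bounded. For real $\zeta$,
$$\Big\|\sum c_l\zeta^l\Big\|^2=k^4\epsilon_k+f(e_\omega)\zeta^4+O(\zeta^5).$$
Comparing the coefficients of $1$, $\zeta^2$ and $\zeta^4$ gives in turn
$$\|c_0\|\to0,\qquad\|c_1\|\to0,\qquad\|c_2\|^2\to f(e_\omega).$$
Now $c_1=kP_1(e_\omega)$ and $c_2=P_2(e_\omega)+P_1(e'_\omega)$. Since $\omega$ was arbitrary, Lemma 5.1(b) gives $\|P_1\|\to0$. Hence $\|P_2(e_\omega)\|^2\to f(e_\omega)$ for all $\omega\in\Omega$.

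By Lemma 5.1(b) again, for large $k$ the norm $\|P_2\|$ is bounded by a constant independent of $\eta,b,M$. For $\omega\in\{\pm1\}^3$, Lemma 5.1(a) gives $f(e_\omega)=\eta q(\omega)+O(\eta^2)$. For large $k$ we thus have
$$\|P_2(\omega,1)\|=\sqrt{\eta\,q(\omega)}+O(\eta),$$
with an absolute implied constant. Every quadratic form satisfies
$$\sum_{\omega\in\{\pm1\}^3}\omega_1\omega_2\omega_3\,P_2(\omega,1)=0.$$
The polynomial $q$ equals $65$ at one vertex and $1$ at the other seven. The triangle inequality gives $\sqrt{65\eta}\le7\sqrt\eta+O(\eta)$, which is false for small $\eta$. ∎

**THEOREM 5.3.** *Let $n$ be even, and let $N\ge1$ be odd with $6N\le n-2$. There is a positive definite sextic form $f$ in $n$ variables such that $f^N\notin Q$ for all $M>0$ and all $b$ near $0$.*

*Proof.* Take
$$p=(T^2-1)^2(8T^2+1),\qquad q=\Big(\sum_{i=1}^m\frac{3u_i-u_i^3}2\Big)^2-\frac12.$$
Then $p'=12T(T^2-1)(4T^2-1)$. On $\{\pm1\}^m$ we have $\nabla q=0$ and, since $m$ is odd, $q=(\sum u_i)^2-\frac12\ge\frac12$. Apply Lemma 5.1 with $r=3N$, and fix a small $\eta>0$. For $\omega\in\{\pm1\}^m$, uniqueness gives $u_\omega=\omega$ at $b=0$. So $u_\omega\to\omega$ as $b\to0$.

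Suppose $f^N\in Q$, with attached vector $P$. Then $P(x_\omega(\tau))=O(\tau^{3N})$ for all $\omega\in\Omega$. If the lowest nonzero form $P_l$ has degree $l<3N$, it vanishes at every $e_\omega$, so $P_l=\sum A_iG_i$ by Lemma 5.1(b). Replacing $P$ by $P-\sum A_ig_i$ raises its order and does not change it on the arcs. We may thus assume that $P$ begins in degree $3N$. The vector of forms $P^\flat:=(P_{3N})^\flat$ then satisfies
$$\|P^\flat(e_\omega)\|^2=f(e_\omega)^N\qquad(\omega\in\Omega),$$
and its norm is bounded independently of $b$ and $M$.

If this happens along a sequence $b\to0$, the sums of squares $\|P^\flat(u,1)\|^2$ converge on $\{\pm1\}^m$ to $\eta^N\big((\sum u_i)^2-\frac12\big)^N$. Their degrees are at most $6N\le m-1$. Applying the functional of Theorem 2.6 and passing to the limit gives $(-\eta/2)^N\ge0$, a contradiction. ∎

## 6. CONCLUSIONS

Under the normalization (N), tangency to paraboloids gives valid certificates of nonnegativity with $n-1$ equations of degree at most $d$. They require no generic choice and no attained infimum. For a generic axis $b$, the single identity $f^{2n-1}\in Q$ suffices, and the SDP bounds converge at the rate $k^{-4}$, which is optimal in the worst case.

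Two questions remain. For even $n$, the least odd exponent that works for all nonnegative $f$ and generic $b$ is greater than $(n-2)/6$ and at most $2n-1$; we do not know its value. Also, our proofs give no explicit bound on the degree of the exact identity or on the constant in the rate.
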